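# Which Activations Have Closed-Form Gaussian Predictives?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Gaussian inference methods for classification output a Gaussian over the logits, which must then be integrated against the output activation. Recent work replaces the exponential in the softmax by another element-wise function $\varphi$ in order to approximate this integral without sampling. We ask how accurate the *best possible* closed form is for a given $\varphi$ when the logits are correlated. We count as a closed form any expression with a bounded number of class indices, allowing arbitrary special functions, matrix functions, integrals and limits.

We prove that an exact closed form exists if and only if $\varphi$ is a polynomial of degree at most two. For $\varphi$ monotone near $\pm\infty$, approximation obeys a zero–one law. If $\varphi$ is a doubling weight, closed forms reach any accuracy, uniformly in the number of classes, the means and the covariances. Otherwise, every closed form has worst-case total variation error $1$, even when all pairwise correlations are arbitrarily small. The second case contains softmax, sigmoid, normCDF and every other monotone activation that can output all positive probability vectors. The lower bounds use no complexity-theoretic assumption.

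## 1 Introduction

Consider a classifier with $C$ classes whose logits at a given input are modelled as $\boldsymbol Y\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive semidefinite. Throughout, $Z$ is a standard Normal variable and $\gamma$ is its density. An *activation* is a continuous function $\varphi\colon\mathbb R\to(0,\infty)$ whose Gaussian means
$$q(\mu,\sigma^2):=\mathbb E[\varphi(\mu+\sigma Z)]$$
are all finite. Write $Q_c=\varphi(Y_c)$ and $q_c=\mathbb E[Q_c]$, and call $S=\sum_cQ_c$ the *normaliser*. The *predictive* is the probability vector
$$p_c=\mathbb E\left[\frac{Q_c}{S}\right].\tag{1}$$
For $\varphi=\exp$, this is the Gaussian softmax integral.

Mucsányi, Da Costa and Hennig [1] treat $\varphi$ as a design choice. They take the sigmoid $\rho$ or the normCDF $\Phi$, and approximate (1) by the *ratio predictive*
$$\pi_c=\frac{q_c}{\sum_jq_j}.\tag{2}$$
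For the sigmoid, they bound its error when the logit means and variances stay in a compact set and $\operatorname{Var}(S)\to0$. They note as a limitation that (2) ignores correlations between classes.

This raises a question about the design choice itself. If a formula may use the whole covariance matrix, and may be as elaborate as we like, for which $\varphi$ can it be exact, and for which can it at least be accurate?

**Summary of Contributions:**

1. We define closed forms broadly enough to include (2) and the usual softmax approximations (Section 3).
2. We show that only polynomials of degree at most two admit an exact closed form (Sections 4.1 and 5.1).
3. We extend (2) to a hierarchy of closed forms that converges uniformly whenever $\varphi$ is a Muckenhoupt weight (Section 4.2).
4. For every non-doubling $\varphi$, we construct Gaussians on which all closed forms of a given order misplace almost all of the probability mass (Sections 5.2 and 5.3).

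> For an activation that is monotone near $\pm\infty$, there are three possibilities.
>
> | Activation | Examples | Best worst-case error of a closed form |
> |---|---|---|
> | Polynomial of degree at most two | $1+y+y^2/2$ | $0$ |
> | Any other doubling weight | $1+y^4$ | Positive, but arbitrarily small |
> | Not doubling | $\exp$, $\rho$, $\Phi$, softplus | $1$ |

## 2 Related Work

With two classes, the Gaussian softmax integral is one-dimensional, and both approximations [2] and exact series [3] are available. Multi-class approximations include [1, 4, 5, 6], and Kuang and Lin [7] list the softmax as an open case for exact Gaussian moment matching. Huch and Keane [8] show that equivariant networks approximate correlated choice probabilities for a fixed number of alternatives, on compact sets that avoid an exceptional null set. These works construct particular formulas. We know of no earlier lower bound for a comparably general class of formulas, nor of a classification of activations.

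Quadratic activations were proposed for other reasons by de Brébisson and Vincent [9]. Their exact predictive follows from the classical treatment of ratios of Gaussian quadratic forms [10]. The converse is new.

Our closed forms are a variant of the tensor language of Geerts and Reutter [11], whose distinguishing power is that of the Weisfeiler–Leman test. We use Hella's description of this test by bijections [12]. We also use a theorem of Dawar and Wilsenach [13], which builds on Cai, Fürer and Immerman [14], that the test cannot count perfect matchings.

Two analytic ideas are borrowed. Using Hadamard's theorem to show that a non-Gaussian function has a transform with a complex zero is Hudson's argument [15]. The choice of base point in Lemma 5.3 follows Zalcman's rescaling lemma [16]. Doubling and Muckenhoupt weights are classical [17, 18], and the piecewise monotone case was studied by Cruz-Uribe [19].

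## 3 Closed-Form Predictives

### 3.1 Motivation from Independent Logits

Since $1/S=\int_0^\infty e^{-\lambda S}\,d\lambda$, we have
$$p_c=\int_0^\infty\mathbb E\big[Q_ce^{-\lambda S}\big]\,d\lambda.\tag{3}$$
For diagonal $\boldsymbol\Sigma$, the integrand equals $\mathbb E[Q_ce^{-\lambda Q_c}]\prod_{j\ne c}\mathbb E[e^{-\lambda Q_j}]$. This is an exact formula for every activation. It handles the classes one at a time, whereas (1) involves all $C$ at once. We take the number of classes handled at once as our measure of a formula's complexity, and place no limit on its length.

### 3.2 The General Framework

Fix $k\ge1$. We consider real functions of a Gaussian $(\boldsymbol\mu,\boldsymbol\Sigma)$, of any dimension $C$, and of $k$ class indices $i_1,\dots,i_k$.

**Definition 3.1.** The *closed forms of order $k$* are the smallest family of such functions that contains the *atoms* $\mu_{i_a}$, $\Sigma_{i_ai_b}$ and $\delta_{i_ai_b}$, and is closed under two operations:

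- *Summation:* $F\mapsto\sum_{i_a=1}^CF$. The index $i_a$ may be reused afterwards.
- *Composition:* $(F_\omega)_{\omega\in\Omega}\mapsto g((F_\omega)_{\omega\in\Omega})$, for any set $\Omega$ and any $g\colon\mathbb R^\Omega\to\mathbb R$.

A *closed-form predictive* $\hat{\boldsymbol p}$ is a closed form whose only free index is $i_1$ and whose values always form a probability vector.

Since $\Omega$ may be infinite, composition covers series, integrals over parameters and limits of iterations. Products, maxima and minima over classes are also available, because the sums $\sum_{i_a}\mathbf 1[F=t]$, $t\in\mathbb R$, determine the multiset of values of $F$. The ratio predictive has order $1$. The mean-field approximation [5] and the Laplace bridge [6] have order at most $2$.

Matrix algebra has order $3$. Indeed, $(\boldsymbol\Sigma^{n+1})_{i_1i_2}=\sum_{i_3}(\boldsymbol\Sigma^n)_{i_1i_3}\Sigma_{i_3i_2}$, the traces of these powers determine the spectrum, and every function of $\boldsymbol\Sigma$ is a polynomial in $\boldsymbol\Sigma$ whose coefficients depend only on the spectrum.

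For a set $T$ of classes, write $p(T)=\sum_{c\in T}p_c$ and $\mathrm{TV}(\hat{\boldsymbol p},\boldsymbol p)=\max_T|\hat p(T)-p(T)|$. We study
$$e_k(\varphi):=\inf_{\hat{\boldsymbol p}\text{ of order }k}\ \sup_{C,\boldsymbol\mu,\boldsymbol\Sigma}\ \mathrm{TV}(\hat{\boldsymbol p},\boldsymbol p)\in[0,1].$$

### 3.3 Classification of Activations

Let $\langle f\rangle_I$ be the average of $f$ over a bounded interval $I$, and let $2I$ be the concentric interval of twice the length.

- $\varphi$ is *doubling* if $\int_{2I}\varphi\le D\int_I\varphi$ for some $D$ and all $I$.
- $\varphi$ is a *Muckenhoupt weight*, written $\varphi\in A_\infty$, if $\langle\varphi^\theta\rangle_I\le K\langle\varphi\rangle_I^\theta$ for some $\theta>1$, some $K$ and all $I$.

**Theorem 3.2.** *Let $\varphi$ be an activation.*

*(i) We have $e_k(\varphi)=0$ for some $k$ if and only if $\varphi$ is a polynomial of degree at most two. In that case the predictive is itself a closed form of order $3$.*

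*(ii) If $\varphi\in A_\infty$, then $e_k(\varphi)=O(k^{-\alpha})$ for some $\alpha>0$, and the ratio predictive has worst-case error less than $1$.*

*(iii) If $\varphi$ is not doubling, then $e_k(\varphi)=1$ for every $k$. More precisely, for all $k$ and $\varepsilon>0$, there are a nondegenerate Gaussian with all pairwise correlations in $[-\varepsilon,\varepsilon]$ and a set $T$ of classes such that $p(T)\ge1-\varepsilon$, while every closed-form predictive of order $k$ has $\hat p(T)\le\varepsilon$.*

*(iv) If $\varphi$ is monotone on each of $(-\infty,-y_0]$ and $[y_0,\infty)$ for some $y_0$, then either (ii) or (iii) applies.*

Sections 4 and 5 prove (i)–(iii), with the supporting results proved in the appendices. Appendix D proves (iv).

Every positive polynomial is doubling, since $\int_{-2}^2|P|$ and $\int_{-1}^1|P|$ are equivalent norms on the affine-invariant space of polynomials of bounded degree. Monotone activations behave very differently.

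**Corollary 3.3.** *If $\varphi$ is monotone and $\sup\varphi/\inf\varphi=\infty$, then $e_k(\varphi)=1$ for every $k$.*

*Proof.* By reflection, assume $\varphi$ is nondecreasing. Doubling would give $\int_0^R\varphi\le D^2\int_{-R}^0\varphi$. Dividing by $R$ and letting $R\to\infty$ would then give $\sup\varphi\le D^2\inf\varphi$. So (iii) applies. ∎

If $\sup\varphi/\inf\varphi=K<\infty$, then no class ever receives probability above $K/C$. The corollary therefore covers every monotone activation that can output all positive probability vectors.

## 4 Constructing Closed Forms

### 4.1 Quadratic Activations

A constant activation gives the uniform predictive. Any other positive polynomial of degree at most two is, up to a factor, $\varphi(y)=(y-y_0)^2+\kappa$ with $\kappa>0$. Put $\boldsymbol m=\boldsymbol\mu-y_0\mathbf 1$ and $\boldsymbol R_\lambda=(\boldsymbol I+2\lambda\boldsymbol\Sigma)^{-1}$.

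Completing the square shows that tilting $\mathcal N(\boldsymbol m,\boldsymbol\Sigma)$ by $e^{-\lambda\|\boldsymbol x\|^2}$ gives $\mathcal N(\boldsymbol R_\lambda\boldsymbol m,\boldsymbol R_\lambda\boldsymbol\Sigma)$, with total mass $\det(\boldsymbol R_\lambda)^{1/2}e^{-\lambda\boldsymbol m^\top\boldsymbol R_\lambda\boldsymbol m}$. So (3) becomes
$$p_c=\int_0^\infty\det(\boldsymbol R_\lambda)^{1/2}\,e^{-\lambda(C\kappa+\boldsymbol m^\top\boldsymbol R_\lambda\boldsymbol m)}\Big(\kappa+(\boldsymbol R_\lambda\boldsymbol\Sigma)_{cc}+(\boldsymbol R_\lambda\boldsymbol m)_c^2\Big)\,d\lambda.$$
This has order $3$, which proves the "if" direction of Theorem 3.2(i).

### 4.2 Higher-Order Ratio Predictives

Let $W_c=Q_c/q_c$, and define
$$\hat p^{(k)}_c=k\,\pi_c\sum_{j_2,\dots,j_k}\pi_{j_2}\cdots\pi_{j_k}\ \mathbb E\left[\frac{W_c}{W_c+W_{j_2}+\dots+W_{j_k}}\right].$$
This is the output law of sampling–importance resampling: draw $k$ classes from $\boldsymbol\pi$, and select one with probability proportional to $W$. Each expectation depends only on the means and covariances of $k$ logits. So $\hat{\boldsymbol p}^{(k)}$ is a closed-form predictive of order $k$, and $\hat{\boldsymbol p}^{(1)}=\boldsymbol\pi$.

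**Proposition 4.1.** *Suppose that $\mathbb E[W_c^\theta]\le K$ and $\mathbb E[W_c^{-\beta}]\le K$ for all $c$, where $1<\theta\le2$ and $\beta>0$. Then*
$$\mathrm{TV}(\boldsymbol\pi,\boldsymbol p)\le1-K^{-1/\beta},\qquad \mathrm{TV}(\hat{\boldsymbol p}^{(k)},\boldsymbol p)\le9K\,k^{-\alpha},\qquad\alpha=\frac{\theta-1}{\theta}\cdot\frac{\beta}{1+\beta}.$$
*If $\varphi\in A_\infty$, one choice of $\theta,\beta,K$ works for all Gaussians.*

Appendix A gives the proof. Theorem 3.2(ii) follows.

## 5 Gaussians on Which Closed Forms Fail

We first find two Gaussians that closed forms cannot distinguish, but whose normalisers differ slightly. For the softmax, we amplify this difference by taking products. We then show that every non-doubling activation can imitate the softmax.

### 5.1 Indistinguishable Gaussians

Closed forms commute with relabelling the classes, so we allow any finite class set. Gaussians $\mathcal A$ and $\mathcal B$ on class sets $V$ and $V'$ are *$k$-equivalent*, written $\mathcal A\equiv_k\mathcal B$, if there is a nonempty relation $\sim$ between $V^k$ and $(V')^k$ with the following properties whenever $\boldsymbol i\sim\boldsymbol j$:

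- **(E1)** Every atom takes the same value at $(\mathcal A,\boldsymbol i)$ and at $(\mathcal B,\boldsymbol j)$.
- **(E2)** For each position $a$, there is a bijection $f\colon V\to V'$ such that, for every $v\in V$, replacing $i_a$ by $v$ and $j_a$ by $f(v)$ gives related tuples.

We use three constructions. In the first two, the logits $\boldsymbol Y$ of $\mathcal A$ and $\boldsymbol Y'$ of $\mathcal B$ are independent.

- The *sum* $\mathcal A\oplus\mathcal B$ lists $\boldsymbol Y$ and $\boldsymbol Y'$ side by side, as two *blocks*.
- The *product* $\mathcal A\otimes\mathcal B$ has classes $V\times V'$ and logits $Y_v+Y'_{v'}$.
- A *noisy affine map* replaces each $Y_v$ by $m+sY_v+\tau Z_v$, with fresh independent standard Normals $Z_v$.

**Lemma 5.1.** *Let $\hat{\boldsymbol p}$ be a closed-form predictive of order $k$.*

*(a) The relation $\equiv_k$ is reflexive and symmetric. It is preserved by sums, by products, and by applying the same noisy affine map to both sides.*

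*(b) If $\mathcal A_r\equiv_k\mathcal B_r$ for $r=1,\dots,M$, then $\hat{\boldsymbol p}$ gives the $r$th block the same mass in $\bigoplus_r\mathcal A_r$ as in $\bigoplus_r\mathcal B_r$.*

*(c) If $\mathcal A_1,\dots,\mathcal A_M$ are pairwise $k$-equivalent, then $\hat{\boldsymbol p}$ gives each block of $\bigoplus_r\mathcal A_r$ mass $1/M$.*

Write $[y]$ for a single class with deterministic logit $y$, and $S_{\mathcal A}$ for the normaliser of $\mathcal A$.

**Proposition 5.2.** *Suppose $\varphi$ is not a polynomial of degree at most two. For every $k$, there are $\mathcal A\equiv_k\mathcal B$ and $y\in\mathbb R$ such that*
$$\mathbb E\left[\frac{\varphi(y)}{\varphi(y)+S_{\mathcal A}}\right]\ne\mathbb E\left[\frac{\varphi(y)}{\varphi(y)+S_{\mathcal B}}\right].\tag{4}$$

Appendix B proves both statements. The two sides of (4) are the predictives of the first class in $[y]\oplus\mathcal A$ and in $[y]\oplus\mathcal B$. By Lemma 5.1(b), a closed-form predictive of order $k$ returns the same number for both. So $e_k(\varphi)$ is at least half their absolute difference, which completes the proof of Theorem 3.2(i).

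### 5.2 Amplification for the Softmax

Let $\varphi=\exp$. Fix $k$, $\varepsilon\in(0,1)$ and an integer $M\ge1/\varepsilon$. The left side of (4) is the derivative in $y$ of $\mathbb E\log(e^y+S_{\mathcal A})$, and likewise for the right side. These two functions of $y$ therefore differ somewhere. Adding a block $[y]$ at such a point, and swapping names if necessary, gives $\mathcal A\equiv_k\mathcal B$ with
$$\Delta:=\mathbb E\log S_{\mathcal A}-\mathbb E\log S_{\mathcal B}>0.$$
Both logarithms are integrable, since $y\le\log S\le S$.

For $N\ge1$, define
$$\mathcal D_r=\mathcal A^{\otimes rN}\otimes\mathcal B^{\otimes(M-r)N}\quad(r=1,\dots,M),\qquad\mathcal D=\bigoplus_{r=1}^M\mathcal D_r.$$
Comparing factor by factor, Lemma 5.1(a) shows that the $\mathcal D_r$ are pairwise $k$-equivalent.

For the exponential, the normaliser of a product is the product of the independent normalisers. By the law of large numbers, as $N\to\infty$,
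$$\frac1N\log\frac{S_{\mathcal D_M}}{S_{\mathcal D_r}}\longrightarrow(M-r)\Delta\quad\text{in probability}.$$
Hence $S_{\mathcal D_M}/S_{\mathcal D}\to1$ in probability. Fix $N$ so large that the last block $T_0$ has softmax predictive mass greater than $1-\varepsilon$. By Lemma 5.1(c), every closed-form predictive of order $k$ gives it mass $1/M\le\varepsilon$.

### 5.3 From the Softmax to Other Activations

**Lemma 5.3.** *If $\varphi$ is not doubling, there are $m_n,s_n\in\mathbb R$ and $\tau_n>0$ with $s_n/\tau_n\to0$ and*
$$\frac{q(m_n+s_ny,\tau_n^2)}{q(m_n,\tau_n^2)}\longrightarrow e^y\quad\text{for every }y\in\mathbb R.$$

Appendix C gives the proof.

*Proof of Theorem 3.2(iii).* Let $(Y_v)_{v\in V}$ be the logits of the Gaussian $\mathcal D$ from Section 5.2. Split each class $v$ into $L$ classes, with logits
$$Y_{v,\ell}=m_n+s_nY_v+\tau_nZ_{v,\ell},\qquad\ell=1,\dots,L,$$
where the $Z_{v,\ell}$ are fresh independent standard Normals. Put $T=T_0\times\{1,\dots,L\}$.

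Each new block arises from $\mathcal D_r$ by taking the product with $L$ zero logits and then applying a noisy affine map. The blocks thus remain independent and pairwise $k$-equivalent. So $\hat p(T)=1/M\le\varepsilon$ for every closed-form predictive of order $k$.

The new covariance matrix is at least $\tau_n^2\boldsymbol I$. Its pairwise correlations are at most $(s_n/\tau_n)^2\max_v\operatorname{Var}(Y_v)$ in absolute value, whatever the value of $L$.

The law of large numbers, conditionally on $(Y_v)$, and bounded convergence give
$$\lim_{L\to\infty}p(T)=\mathbb E\left[\frac{\sum_{v\in T_0}q(m_n+s_nY_v,\tau_n^2)}{\sum_{v\in V}q(m_n+s_nY_v,\tau_n^2)}\right].$$
By Lemma 5.3 and bounded convergence, the right side tends, as $n\to\infty$, to the softmax predictive mass of $T_0$. That mass exceeds $1-\varepsilon$. It remains to choose $n$ large, and then $L$ large. ∎

The training objective of [1] encourages $\sum_cq_c\approx1$, but this condition alone does not prevent failure. For the sigmoid and normCDF, the noise above can be omitted, because $\rho(y-R)/\rho(-R)$ and $\Phi(y/R-R)/\Phi(-R)$ both tend to $e^y$ as $R\to\infty$. In this limit $\sum_cq_c\to0$. Duplicating every class equally often then brings $\sum_cq_c$ arbitrarily close to $1$, and changes no block mass. This variant gives up nondegeneracy and small correlations.

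## 6 Conclusion and Limitations

We classified activations by the closed forms they admit under correlated Gaussian logits. The softmax, sigmoid and normCDF all fall in the class with no nontrivial worst-case guarantee. A normalised element-wise model that can output all positive probability vectors, and has a uniformly accurate closed-form predictive, must use a non-monotone activation. For an exact one, the activation must be quadratic.

The lower bounds are worst-case statements and do not contradict the empirical findings of [1]. Our Gaussians are highly symmetric and have a very large number of classes, which we have not quantified. For a continuous closed form, the failure persists on a neighbourhood of each example. Restricting the inputs can restore approximability: for the softmax with variances at most $\sigma^2$, Proposition 4.1 applies with $\theta=2$, $\beta=1$ and $K=e^{\sigma^2}$.

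Definition 3.1 excludes sampling, and also methods whose output depends on an ordering of the classes. The predictive $\hat{\boldsymbol p}^{(k)}$ has $C^k$ terms, so it establishes existence and is not a practical algorithm. Finally, some doubling weights are not in $A_\infty$ [18]. Such activations must oscillate infinitely often, and we leave their approximability open.

## A Analysis of the Higher-Order Predictives (Proposition 4.1)

### A.1 Error Bounds

For a set $T$ of classes, put $U_T=\sum_{c\in T}\pi_cW_c$, and let $U$ be the sum over all classes. Then $p(T)=\mathbb E[U_T/U]$ and $\mathbb E[U]=1$. The Cauchy–Schwarz and power mean inequalities give
$$p_c=\pi_c\,\mathbb E[W_c/U]\ge\pi_c\big(\mathbb E\sqrt{W_c}\big)^2\ge K^{-1/\beta}\pi_c,$$
which proves the first bound.

Draw $J_1,\dots,J_k$ i.i.d. from $\boldsymbol\pi$, independently of the logits. Put $\hat U_T=\frac1k\sum_a\mathbf 1[J_a\in T]W_{J_a}$, and define $\hat U$ likewise. By exchangeability, $\hat p^{(k)}(T)=\mathbb E[\hat U_T/\hat U]$.

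The von Bahr–Esseen inequality [20] states that independent centred variables satisfy $\mathbb E|\sum_aX_a|^\theta\le2\sum_a\mathbb E|X_a|^\theta$ for $1\le\theta\le2$. Conditionally on the logits, $\hat U_T$ is an average of i.i.d. variables with mean $U_T$. Centring costs a factor of at most $2^\theta$, so
$$\mathbb E|\hat U_T-U_T|^\theta\le2^{\theta+1}k^{1-\theta}K.$$
Since $K\ge1$, it follows that $\mathbb E|\hat U_T-U_T|\le4Kk^{-(\theta-1)/\theta}$. The same bound holds for $\hat U-U$.

As $\hat U_T\le\hat U$,
$$\left|\frac{\hat U_T}{\hat U}-\frac{U_T}{U}\right|\le\min\left\{1,\frac{|\hat U_T-U_T|+|\hat U-U|}{U}\right\}.$$
Convexity gives $\mathbb E[U^{-\beta}]\le\sum_c\pi_c\mathbb E[W_c^{-\beta}]\le K$, so $\Pr(U<\delta)\le K\delta^\beta$. Therefore
$$|\hat p^{(k)}(T)-p(T)|\le K\delta^\beta+8K\delta^{-1}k^{-(\theta-1)/\theta}.$$
Taking $\delta=k^{-\alpha/\beta}$ gives the second bound.

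### A.2 Moments of Muckenhoupt Weights

We use the following classical fact [17]. If $\varphi\in A_\infty$, then $\varphi$ is doubling, and $\langle\varphi^{-\beta}\rangle_I\le K'\langle\varphi\rangle_I^{-\beta}$ for some $\beta,K'>0$ and all $I$. By Hölder's inequality, we may assume that the exponent $\theta$ in the definition of $A_\infty$ is at most $2$.

Let $Y\sim\mathcal N(\mu,\sigma^2)$. If $\sigma=0$, then $W=1$, so assume $\sigma>0$. Put $I_j=[\mu-2^j\sigma,\mu+2^j\sigma]$ and $a_j=\langle\varphi\rangle_{I_j}$. Then $2^{-j}a_0\le a_j\le D^ja_0$. Splitting the line into dyadic shells gives, for $f\ge0$,
$$\mathbb E f(Y)\le\sum_{j\ge0}2^{j+1}\gamma(\lfloor2^{j-1}\rfloor)\,\langle f\rangle_{I_j}.$$
The coefficients decay faster than any geometric sequence. Hence $\mathbb E[\varphi(Y)^t]\le K''a_0^t$ for $t\in\{1,\theta,-\beta\}$, with $K''$ depending only on $\varphi$. Also $\mathbb E[\varphi(Y)]\ge2\gamma(1)a_0$. So $q(\mu,\sigma^2)$ is within constant factors of $a_0$, and both moment bounds on $W$ follow. ∎

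## B Indistinguishable Gaussians

### B.1 Proof of Lemma 5.1

Every closed form of order $k$ takes equal values at related tuples. Indeed, this holds for atoms by (E1), is preserved by composition, and is preserved by summation because the bijection in (E2) matches the summands.

*(a)* Equality of tuples gives reflexivity, and the inverse relation gives symmetry.

A noisy affine map replaces the atoms by $m+s\mu_i$ and $s^2\Sigma_{ij}+\tau^2\delta_{ij}$, so the same relation still works.

In a product, means add, covariances add and Kronecker deltas multiply. Relate two tuples when both of their projections are related, and use the product of the two bijections in (E2).

For sums, let $\sim_r$ witness $\mathcal A_r\equiv_k\mathcal B_r$. Relate $\boldsymbol i$ and $\boldsymbol j$ when two conditions hold:

- For each $a$, the classes $i_a$ and $j_a$ lie in blocks with the same number.
- For each $r$, some pair $\boldsymbol i^r\sim_r\boldsymbol j^r$ agrees with $(\boldsymbol i,\boldsymbol j)$ at all positions that lie in block $r$.

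This relation is nonempty. It satisfies (E1) because covariances between blocks vanish. Given a position $a$, let $f$ be the union of the bijections that (E2) supplies for the pairs $(\boldsymbol i^r,\boldsymbol j^r)$. If $v$ lies in block $r$, update position $a$ of the $r$th pair to $(v,f(v))$, and keep the other pairs. This verifies (E2).

*(b)* The bijection just constructed for $a=1$ maps each block onto the corresponding block. It preserves the values of $\hat{\boldsymbol p}$ by the first paragraph.

*(c)* Apply (b) with $(\mathcal B_r)$ any reordering of $(\mathcal A_r)$. The two sums differ only by a relabelling, so all blocks have equal mass. ∎

### B.2 Proof of Proposition 5.2

Put $w=e^{-\varphi}$, which takes values in $(0,1)$. For $s>0$, define the entire function
$$G_s(z)=\frac1{\sqrt{2\pi s}}\int_{\mathbb R}w(y)\,e^{-(y-z)^2/(2s)}\,dy.$$
It satisfies $|G_s(z)|\le e^{(\operatorname{Im}z)^2/(2s)}$.

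**Step 1: $G_1$ has a zero.** Otherwise, Hadamard's factorisation theorem gives $G_1=e^P$ for a polynomial $P$ of degree at most two. Then
$$\int e^{zy}w(y)\gamma(y)\,dy=e^{P(z)+z^2/2}.$$
So $w\gamma$, once normalised, has the moment generating function of a Gaussian, and is a Gaussian density. Thus $\varphi=-\log w$ is a polynomial of degree at most two, contrary to assumption.

**Step 2: some $G_s$ has a simple zero.** Write $G_1(z)=(z-z_0)^dg(z)$ with $d\ge1$ and $g(z_0)\ne0$. Like $G_1$, the entire function $g$ is bounded on horizontal strips. We have $G_{1+\eta^2}(z)=\mathbb E\,G_1(z+\eta Z)$, since both sides are entire and agree on $\mathbb R$. By dominated convergence, as $\eta\downarrow0$,
$$\eta^{-d}G_{1+\eta^2}(z_0+\eta\zeta)=\mathbb E\big[(\zeta+Z)^d\,g(z_0+\eta\zeta+\eta Z)\big]\longrightarrow g(z_0)\,\mathbb E[(\zeta+Z)^d],$$
locally uniformly in $\zeta\in\mathbb C$. Now $\mathbb E[(\zeta+Z)^d]=\mathrm i^{-d}\mathrm{He}_d(\mathrm i\zeta)$, and the Hermite polynomial $\mathrm{He}_d$ has $d$ simple zeros. By Hurwitz's theorem, $G_{1+\eta^2}$ has a simple zero $z_1$ for small $\eta$. Fix such an $s=1+\eta^2$, and write $G=G_s$.

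**Step 3: the normaliser determines the number of perfect matchings.** Let $\Gamma$ be a simple graph on $2n$ vertices, with edge set $E$, adjacency matrix $\boldsymbol A$ and $\mathrm{pm}(\Gamma)$ perfect matchings. For real $x$ and $|t|<s/(2n)$, define
$$\mathcal A_\Gamma(x,t)=\mathcal N(x\mathbf 1,\ s\boldsymbol I+t\boldsymbol A),\qquad H_\Gamma(x,t)=\mathbb E\,e^{-S}=\mathbb E\prod_vw(Y_v).$$
On the density of $\mathcal N(\boldsymbol\mu,s\boldsymbol I+t\boldsymbol A)$, the derivative $\partial_t$ acts as $\sum_{\{u,v\}\in E}\partial_{\mu_u}\partial_{\mu_v}$. This is Plackett's identity, and it is immediate from the characteristic function. Since $w$ is bounded, we may differentiate under the integral. At $t=0$ the logits are independent, so
$$\partial_t^nH_\Gamma(x,0)=\sum_{(e_1,\dots,e_n)\in E^n}\ \prod_vG^{(d_v)}(x),$$
where $d_v$ is the number of the edges $e_1,\dots,e_n$ that contain $v$.

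The right side is entire in $x$. At $x=z_1$, a term vanishes unless every $d_v\ge1$. As $\sum_vd_v=2n$, the surviving terms have every $d_v=1$, and so list the edges of a perfect matching. The value at $z_1$ is therefore
$$n!\ \mathrm{pm}(\Gamma)\ G'(z_1)^{2n},\qquad\text{with }G'(z_1)\ne0.$$
By the identity theorem, the values of $H_\Gamma$ at real arguments determine $\mathrm{pm}(\Gamma)$.

**Step 4: choosing the graphs.** We use two published results.

- For every $k$, there are graphs $\Gamma,\Gamma'$ with the same number of vertices that the $k$-dimensional Weisfeiler–Leman test does not distinguish, but with $\mathrm{pm}(\Gamma)\ne\mathrm{pm}(\Gamma')$ [13, Section 7].
- Graphs not distinguished by this test satisfy the same sentences of $k$-variable counting logic [14]. Equivalently, Duplicator wins the bijective $k$-pebble game on them [12].

Duplicator's winning positions form a nonempty relation between $k$-tuples that preserves equality and adjacency, and satisfies (E2). Hence $\mathcal A_\Gamma(x,t)\equiv_k\mathcal A_{\Gamma'}(x,t)$ for all admissible $x$ and $t$.

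One of the graphs has a perfect matching, so the number of vertices is even. By Step 3, $H_\Gamma(x,t)\ne H_{\Gamma'}(x,t)$ for some real $(x,t)$. The corresponding Gaussians $\mathcal A$ and $\mathcal B$ thus have normalisers with different laws.

Finally, the function $u\mapsto\mathbb E[1/(u+S)]$ is analytic on $(0,\infty)$. It is the Laplace transform of $\lambda\mapsto\mathbb E[e^{-\lambda S}]$, so its values on any interval determine the law of $S$. The range of $\varphi$ contains an interval, which gives a $y$ satisfying (4). ∎

## C Recovering the Exponential (Lemma 5.3)

Let $\Lambda=\sup_{\mu\in\mathbb R,\,\sigma>0}\sigma\,|\partial_\mu\log q(\mu,\sigma^2)|$.

**Step 1: if $\Lambda<\infty$, then $\varphi$ is doubling.** We have $q(\mu+\sigma x,\sigma^2)\le e^{\Lambda|x|}q(\mu,\sigma^2)$. With $K=\mathbb E\,e^{\Lambda|Z|}$, this gives
$$q(\mu,2\sigma^2)=\mathbb E\,q(\mu+\sigma Z,\sigma^2)\le Kq(\mu,\sigma^2).$$
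The ratio of the $\mathcal N(0,1)$ density to the $\mathcal N(0,2)$ density is $\sqrt2e^{-z^2/4}$. Choose $B$ with $\sqrt2e^{-B^2/4}K\le1/2$. Then the region $|z|>B$ contributes at most half of $q(\mu,\sigma^2)=\int\varphi(\mu+\sigma z)\gamma(z)\,dz$. Therefore
$$\gamma(2B)\int_{-2B}^{2B}\varphi(\mu+\sigma z)\,dz\le q(\mu,\sigma^2)\le2\gamma(0)\int_{-B}^B\varphi(\mu+\sigma z)\,dz.$$
Since $\mu$ and $\sigma$ are arbitrary, $\varphi$ is doubling.

**Step 2: rescaling.** By Step 1, $\Lambda=\infty$. For each $n>4$, choose $\mu$ and a nonzero $\sigma$, of either sign, such that $h(x)=\log q(\mu+\sigma x,\sigma^2)$ has $h'(0)\ge n$. The function
$$h(x)+\frac{x^2}2=\log\int\varphi(\mu+\sigma z)\,e^{xz}\gamma(z)\,dz$$
is smooth and convex, so $h''\ge-1$.

Let $x_1$ maximise $(1-x)h'(x)$ on $[0,1]$, and put $\lambda=h'(x_1)$. Then $\lambda\ge(1-x_1)\lambda\ge n$. For $0\le u\le2\sqrt n$, the point $x_1+u/\lambda$ lies in $[0,1)$, and
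$$1-\frac u{n^2}\le\frac{h'(x_1+u/\lambda)}{\lambda}\le\frac1{1-u/n}.$$
The lower bound comes from $h''\ge-1$, and the upper bound from the maximality of $x_1$. Both bounds tend to $1$ as $n\to\infty$, uniformly on this range of $u$.

Put $x_0=x_1+\sqrt n/\lambda$. Integrating the last display gives $h(x_0+y/\lambda)-h(x_0)\to y$ for every fixed $y$. The lemma follows with $m_n=\mu+\sigma x_0$, $s_n=\sigma/\lambda$ and $\tau_n=|\sigma|$, since $|s_n|/\tau_n\le1/n$. ∎

## D Eventually Monotone Activations (Theorem 3.2(iv))

We show that a doubling activation that is monotone near $\pm\infty$ lies in $A_\infty$. Results of this kind are known [19], and we include a proof for completeness. The constants in $\lesssim$ and $\asymp$ depend only on $\varphi$.

If $J\subset I$ are intervals with $|J|\ge|I|/8$, then $I\subset16J$, so doubling gives
$$\langle\varphi\rangle_J\asymp\langle\varphi\rangle_I.\tag{5}$$
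Put $m(t)=\langle\varphi\rangle_{[-t,t]}$ and $y^*=\max(1,|y|)$. For large $|y|$, monotonicity places $\varphi(y)$ between its averages over the interval from $y/2$ to $y$ and the interval from $y$ to $2y$. By (5), both averages are comparable to $m(|y|)$. Continuity and positivity handle the remaining compact set, so
$$\varphi(y)\asymp m(y^*)\quad\text{for all }y.\tag{6}$$

By (5), the interval $[t,2t]$ carries at least a fixed fraction of $\int_{-2t}^{2t}\varphi$. So $\int_{-2t}^{2t}\varphi\ge(1+c)\int_{-t}^t\varphi$ for some $c>0$. Iterating gives a $\delta\in(0,1)$ such that
$$m(t)\lesssim(R/t)^{1-\delta}m(R)\quad\text{for }0<t\le R.\tag{7}$$

Choose $\theta>1$ with $(1-\delta)\theta<1$. Given a compact interval $I$, let $R=\max_{y\in I}y^*$.

If $|I|\le R/2$, then $y^*\in[R/2,R]$ throughout $I$. So $\varphi\asymp m(R)$ on $I$, and $\langle\varphi^\theta\rangle_I\lesssim\langle\varphi\rangle_I^\theta$.

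Otherwise, $I$ fills at least a quarter of $[-R,R]$, so $\langle\varphi\rangle_I\asymp m(R)$ by (5). By (6) and (7),
$$\langle\varphi^\theta\rangle_I\lesssim\frac{m(R)^\theta}{R}\int_0^R(R/t)^{(1-\delta)\theta}\,dt\lesssim\langle\varphi\rangle_I^\theta.$$
Hence $\varphi\in A_\infty$. ∎
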